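\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\cond[2]{\par\smallskip\noindent\hangindent2.5em
  \hbox to2.5em{\hfil#1\hfil}\textit{#2}.\ }
\newcommand\remark{\par\medskip\noindent\textit{Remark}.\ }

\begin{document}

\begin{center}
\hrule\vskip7mm
\textbf{A SHORT PROOF OF THE PROPERTIES\\ OF THE CLC RATING METHOD}
\par\medskip Claude. Autonomous unpublished manuscript
\vskip7mm\hrule
\end{center}

\begin{abstract}
The CLC method of Camps, Mora and Saumell turns a preferential vote, possibly
incomplete, into a rank-like rating and a fraction-like one. They proved that
its main variant is well defined and continuous, that its ranking is clone
consistent and obeys a majority principle, and that for complete votes the
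rates decompose along unanimous splittings. We give a short, self-contained
proof of this theorem, for the same method and in the same generality. The
combinatorial part rests on the chain of sets whose members beat all outsiders
in the sense of Schulze's paths. The analytic part rests on a comparison between
two solutions of Zermelo's equations which remains valid when some strengths
vanish.

\bigskip\noindent
\textbf{AMS subject classifications:} \textit{05C20, 91B12, 91B14.}
\end{abstract}

\hrule
\bigskip\bigskip

Counting first choices, or averaging ranks, gives each option of a vote a number
that varies continuously with the ballots. Neither count satisfies the majority
principle of Condorcet and Smith \cite{smith} or the clone consistency of Tideman
\cite{tideman}. Schulze's \textbf{method of paths} \cite{schulze} has both
properties, but its output is only ordinal. In 2008, Camps, Mora and Saumell
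\cite{cms} showed that the two kinds of virtue can be combined. Their
\textbf{CLC method} projects the matrix of paired comparisons onto a special
class of matrices, and then applies to it the average-rank formula and the method
of strengths of Zermelo \cite{zermelo}. That work was later developed in three
articles \cite{complete,incomplete,fraction}.

The proof in \cite{cms} is long in two places. First, the projection uses an
auxiliary total order. The result is shown not to depend on it by joining any two
such orders through a sequence of others and following each constraint through
each step; clone consistency requires, in addition, the construction of an order
that keeps the clones together \cite[\S\S\,8,\,9,\,16]{cms}. Second, Zermelo's
strengths must be continuous even where some of them vanish. This is obtained from
a Hessian computation, the mountain pass theorem, the implicit function theorem,
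an induction over irreducible components and a three-step asymptotic analysis
\cite[\S\,11]{cms}. The treatment in \cite[\S\,2]{fraction} follows the same plan.

None of these tools is used below. The first difficulty is removed by reading the
auxiliary order through certain sets, called cuts, that do not depend on it. The
second is removed by a uniqueness lemma that allows zero strengths, after which
continuity follows by compactness. No result of the papers just cited is assumed.

Several ingredients are borrowed. The method and the theorem are those of
\cite{cms}, and so are the arguments for overlapping intervals, plumping votes,
majorities and sums of ranks. The behaviour of paths in the presence of clones
goes back to Schulze. Cuts are the dominant sets of \cite{smith}, taken for the
indirect comparisons. To my recollection, \cite{complete,incomplete} describe
the social ranking by a transitive closure in a way equivalent to
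Theorem~\ref{th:rank}, so no novelty is claimed for that statement; the detailed
comparison above refers to \cite{cms} and \cite{fraction}. Existence of strengths
by maximum likelihood is Zermelo's argument. Adding his equations over a subset
is a classical device, also used in \cite{cms}, and adding $\varepsilon$ to all
scores comes from Conner and Grant \cite{conner}.

Section~1 states the theorem, section~2 explains the idea of the proof, and
section~3 defines the method. The proof occupies sections~4--12. Section~13
recovers two side results of \cite{cms}.

\section{Statement of the problem and general remarks}

\paragraph{1.1}
Let $A$ be a set of $N\ge2$ options. Matrices are indexed by the ordered pairs of
distinct options, and $\Omega$ is the set of non-negative matrices with
$v_{xy}+v_{yx}\le1$. A \textbf{vote} is any element of $\Omega$; it is empty if it
is zero. The main example is a \textbf{ranking}, possibly truncated and with ties.
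Its entry $xy$ is $1$ if $x$ is listed and $y$ is either listed lower or not
listed, it is $1/2$ if both are listed and tied, and it is $0$ otherwise.

The \textbf{Llull matrix} $v\in\Omega$ is the mean of the votes, and $f$ is the
fraction of non-empty votes. Thus $f=0$ if and only if $v=0$. The
\textbf{turnovers} are $t_{xy}=v_{xy}+v_{yx}$, and $v$ is \textbf{complete} if
they all equal $1$. A non-empty set $X\subseteq A$ is \textbf{unanimous} if
$v_{xy}=1$ for all $x\in X$, $y\notin X$.

The score of a path $x_0x_1\dots x_n$ is $\min_i v_{x_ix_{i+1}}$. The
\textbf{indirect score} $v^*_{xy}$ is the largest score of a path from $x$ to $y$;
paths without repeated options suffice to attain it. The \textbf{indirect margin}
is $m_{xy}=v^*_{xy}-v^*_{yx}\in[-1,1]$. The method of paths puts $x$ above $y$
when $m_{xy}>0$.

\paragraph{1.2}
Each option is to receive a rank-like rate $r_x$ and a fraction-like rate
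$\varphi_x$. The social ranking puts $x$ above $y$ when $r_x<r_y$. A tilde marks
the rates obtained after restricting or contracting the votes; if only one option
is left, both of its rates are taken to be $1$. Conditions A--J below are those of
\cite[\S\,1.1]{cms}, and K--L are compatibility properties proved in
\cite[\S\S\,10,\,12]{cms}.

\cond{A}{Scale invariance} Only the relative frequencies of the votes affect the
rates.

\cond{B}{Permutation equivariance} Renaming the options renames the rates
accordingly.

\cond{C}{Continuity} Both ratings are continuous functions of those frequencies.

\cond{D}{Rank-like range} $1\le r_x\le N$.

\cond{E}{Rank-like decomposition} Let $v$ be complete, and let $A$ be split into
non-empty sets $X$ and $Y$. The following are equivalent: $X$ is unanimous;
$r_x=\tilde r_x$ on $X$; $r_y=\tilde r_y+|X|$ on $Y$. Here the votes are
restricted to $X$ and to $Y$ respectively.

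\cond{F}{Fraction-like character} $\varphi_x\ge0$ and $\sum_x\varphi_x=f$.

\cond{G}{Fraction-like decomposition} Let $v$ be complete. A set $X$ is a minimal
unanimous set if and only if $\varphi_x=\tilde\varphi_x>0$ on $X$ and
$\varphi_y=0$ outside $X$. Here the votes are restricted to $X$.

\cond{H}{Plumping votes} If each non-empty vote lists just one option, then
$\varphi_x$ is the fraction $f_x$ of votes that list $x$.

\cond{I}{Majority principle} If $v_{xy}>1/2$ for all $x\in X$, $y\notin X$, then
$r_x<r_y$ for all such pairs.

\cond{J}{Clone consistency} Suppose that in every vote the members of a set $C$
all have the same scores, for and against, with each option outside $C$. Then the
social ranking compares each outside option in the same way with all members of
$C$. Moreover, contracting $C$ to one option in the votes contracts it in the
social ranking and changes nothing else there.

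\cond{K}{Agreement with the method of paths} $r_x<r_y$ implies $m_{xy}>0$. The
converse holds if no indirect margin is zero.

\cond{L}{Agreement of the two ratings} $\varphi_x>\varphi_y$ if and only if
$r_x<r_y$ and $\varphi_x>0$.

\begin{theorem}[Camps, Mora and Saumell]\label{th:main}
The CLC method, as defined in section~3, assigns unique rates to every profile of
votes in $\Omega$. These rates do not depend on the admissible order used, and
they satisfy conditions \textup{A--L}.
\end{theorem}

As in \cite{cms}, the theorem concerns the main variant of the method. The partial
extensions of E and G to truncated rankings that are given there will be proved
too (section~10).

\section{Heuristic outline}

\paragraph{2.1}
The method lines up the options in an order compatible with the indirect margins,
and measures a gap between each option and the next. A gap is positive exactly
when everything before it beats everything after it. The positive gaps therefore
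mark sets that can be defined without the order: the cuts. Across a zero gap the
projection treats the two neighbours alike. So the order is irrelevant, and $x$
ends up above $y$ exactly when a cut contains $x$ but not $y$. All the ordinal
conditions become statements about cuts.

For instance, the election of \cite[\S\,4.1]{cms} has the order
$\mathsf{b,a,e,f,d,c}$ and the gaps $\frac26,0,0,\frac16,\frac26$. Its cuts are
$\{\mathsf b\}$, $\{\mathsf{b,a,e,f}\}$ and $\{\mathsf{b,a,e,f,d}\}$, which already
gives the ranking
$\mathsf b\succ\mathsf a\sim\mathsf e\sim\mathsf f\succ\mathsf d\succ\mathsf c$.

\paragraph{2.2}
Zermelo's equation for $x$ makes sense as soon as the strength of $x$ is positive,
whatever the other strengths are. We impose it only for such $x$. This requirement
survives passage to the limit, and for a non-zero projected matrix it determines
the strengths up to a factor. Existence and continuity are then both obtained by
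extracting a convergent subsequence.

\section{Summary of the method}

The following is the procedure of \cite[\S\,3.1]{cms}, where our $m,g,\tau,w$ are
written $m^\nu,m^\sigma,t^\sigma,v^\pi$.

\begin{enumerate}
\item Choose an \textbf{admissible order}, that is, name the options $1,\dots,N$
so that $m_{ij}\ge0$ whenever $i<j$.

\item For $1\le k<N$, compute the \textbf{gap}
$g_k=\min\{m_{ij}\mid i\le k<j\}\in[0,1]$.

\item Call a symmetric matrix $u$ \textbf{feasible} if, for all $k<N$ and
$z\ne k,k+1$,
\begin{equation}\label{eq:feasible}
g_k\le u_{k,k+1}\le1,\qquad 0\le u_{kz}-u_{k+1,z}\le g_k.
\end{equation}
These matrices form a closed convex set that contains the all-ones matrix
$\mathbf 1$. Let $\tau$ be its unique point nearest to $t$ in the euclidean norm,
and write $\tau_k=\tau_{k,k+1}$.

\item Put $\gamma_k=[(\tau_k-g_k)/2,\,(\tau_k+g_k)/2]$. For $i<j$, the
\textbf{projected scores} are
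\begin{equation}\label{eq:w}
w_{ij}=\max\,(\gamma_i\cup\dots\cup\gamma_{j-1}),\qquad
w_{ji}=\min\,(\gamma_i\cup\dots\cup\gamma_{j-1}).
\end{equation}

\item The rank-like rates are
\begin{equation}\label{eq:r}
r_x=N-\sum_{y\ne x}w_{xy}.
\end{equation}

\item If $v=0$, put $\varphi=0$. Otherwise, call a non-empty set $X\subseteq A$
\textbf{unbeaten} if $w_{yx}=0$ for all $x\in X$, $y\notin X$, and take the
smallest such set. The vector $\varphi$ is positive on $X$ and zero elsewhere, has
sum $f$, and satisfies
\begin{equation}\label{eq:zermelo}
\sum_{y\in X\setminus\{x\}}(w_{xy}+w_{yx})\,\frac{\varphi_x}{\varphi_x+\varphi_y}
=\sum_{y\in X\setminus\{x\}}w_{xy}\qquad(x\in X).
\end{equation}
\end{enumerate}

\remark A smallest unbeaten set $X$ is what \cite{cms} calls the top dominant
irreducible component. Indeed, any option $y$, together with the options that
reach it by a path of positive projected scores, forms an unbeaten set. So each
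member of $X$ reaches every other option, whereas no outsider reaches $X$.

\section{Admissible orders and cuts}

\begin{lemma}\label{le:order}
An admissible order exists.
\end{lemma}

\begin{proof}
In any cycle of options, choose a link $xy$ with the least indirect score. Joining
optimal paths for the other links gives a path from $y$ to $x$ of score at least
$v^*_{xy}$, so $m_{xy}\le0$. Hence the relation $m_{xy}>0$ has no cycles, and it
extends to a total order. This order is admissible because $m$ is antisymmetric.
\end{proof}

For a non-empty proper subset $S$ of $A$, put
\[
g(S)=\min\{m_{xy}\mid x\in S,\ y\notin S\},
\]
and call $S$ a \textbf{cut} if $g(S)>0$. Fix an admissible order, so that
$g_k=g(\{1,\dots,k\})$. Let $\Gamma$ be the group generated by the transpositions
$(k\ \ k+1)$ with $g_k=0$.

\begin{lemma}\label{le:cuts}
\textup{(a)} The cuts are the sets $\{1,\dots,k\}$ with $g_k>0$.

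\noindent\textup{(b)} Any other admissible order has the same sequence of gaps,
and it has the form $\sigma(1),\dots,\sigma(N)$ with $\sigma\in\Gamma$.
\end{lemma}

\begin{proof}
In every admissible order, the members of a cut precede the other options. This
gives (a). Consequently $g_k=g(S)$ if there is a cut $S$ with $k$ elements, and
$g_k=0$ if there is none, a description that makes no use of the order. Also, the
cuts divide $A$ into blocks which occupy the same positions in every admissible
order, and $\Gamma$ consists of all the permutations that preserve each block.
\end{proof}

\section{The projection}

The next lemma says that $w$ inherits the form of the constraints
(\ref{eq:feasible}).

\begin{lemma}\label{le:shape}
\textup{(a)} $\tau_1\ge\dots\ge\tau_{N-1}$, and $w\in\Omega$.

\noindent\textup{(b)} $w_{k,k+1}-w_{k+1,k}=g_k$, and for $z\ne k,k+1$ one has
\begin{equation}\label{eq:shape}
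0\le w_{kz}-w_{k+1,z}\le g_k,\qquad 0\le w_{z,k+1}-w_{zk}\le g_k.
\end{equation}
\end{lemma}

\begin{proof}
Part (a). By (\ref{eq:feasible}),
\[
\tau_k-\tau_{k+1}=(\tau_{k+1,k}-\tau_{k+2,k})+(\tau_{k,k+2}-\tau_{k+1,k+2})
\in[0,\,g_{k+1}+g_k].
\]
So the $\tau_k$ do not increase, and $\gamma_k$ meets $\gamma_{k+1}$. The unions in
(\ref{eq:w}) are thus intervals, contained in $[0,1]$ because
$g_k\le\tau_k\le1$. If $i<j$ and $\gamma_k$ is a term of the union that contains
$w_{ij}$, then $w_{ij}+w_{ji}\le\max\gamma_k+\min\gamma_k=\tau_k\le1$.

Part (b). The equality says that $\gamma_k$ has length $g_k$. For $z>k+1$, the
interval $[w_{zk},w_{kz}]$ is obtained by adjoining $\gamma_k$ to
$[w_{z,k+1},w_{k+1,z}]$. For $z<k$, the interval $[w_{k+1,z},w_{z,k+1}]$ is
obtained by adjoining $\gamma_k$ to $[w_{kz},w_{zk}]$. In both cases $\gamma_k$
meets the interval to which it is adjoined, so each end moves outwards by at most
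$g_k$. This is (\ref{eq:shape}).
\end{proof}

\begin{theorem}\label{th:indep}
The matrix $w$ does not depend on the admissible order.
\end{theorem}

\begin{proof}
If $g_k=0$, then (\ref{eq:feasible}) and Lemma~\ref{le:shape}(b) show that
exchanging $k$ and $k+1$ leaves every feasible matrix unchanged, and also $w$. All
these matrices are therefore invariant under $\Gamma$.

Take a second admissible order $\sigma(1),\dots,\sigma(N)$, with $\sigma\in\Gamma$.
It has the same gaps, so its feasible matrices are those of the first order
relabelled by $\sigma$. By invariance they are the same matrices, and step~3
gives the same $\tau$. Since $\tau_{\sigma(k)\sigma(k+1)}=\tau_k$, the intervals
$\gamma_k$ are the same too. The new projected score of the pair
$\sigma(i)\sigma(j)$ is thus $w_{ij}$, which equals $w_{\sigma(i)\sigma(j)}$.
\end{proof}

\begin{lemma}\label{le:first}
If $v\ne0$, then $w_{1y}>0$ for every $y\ne1$.
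\end{lemma}

\begin{proof}
We have $w_{1y}\ge\tau_1/2$. Suppose that $\tau_1=0$. Since
$g_k\le\tau_k\le\tau_1$, all gaps vanish and $\Gamma$ contains every permutation.
The feasible matrices are then exactly the $c\mathbf 1$ with $0\le c\le1$. For the
one nearest to $t$, $c$ is the mean turnover, which is positive. This contradicts
$\tau_1=0$.
\end{proof}

\section{The rank-like rates}

Condition D follows from $w\in\Omega$. The ordering of the rates is as follows.

\begin{theorem}\label{th:rank}
One has $r_1\le\dots\le r_N$. Moreover, $r_x<r_y$ if and only if some cut contains
$x$ but not $y$. In particular, condition \textup{K} holds.
\end{theorem}

\begin{proof}
By (\ref{eq:r}) and Lemma~\ref{le:shape}(b),
\[
r_{k+1}-r_k=g_k+\sum_{z\ne k,k+1}(w_{kz}-w_{k+1,z})\in[\,g_k,\,(N-1)g_k\,].
\]
So $r_x<r_y$ if and only if $x\le k<y$ for some $k$ with $g_k>0$, and
Lemma~\ref{le:cuts}(a) applies. A cut that contains $x$ but not $y$ forces
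$m_{xy}>0$. If no indirect margin is zero, then all gaps are positive, and
$m_{xy}>0$ implies $x<y$ and hence $r_x<r_y$.
\end{proof}

\section{Zermelo's method}

In this section $v\ne0$. For a non-negative vector $s$ with $s_x+s_y>0$, put
\[
J_{xy}(s)=w_{xy}\,(1-p)-w_{yx}\,p,\qquad\text{where }\ p=\frac{s_x}{s_x+s_y}.
\]
Then $J_{yx}=-J_{xy}$, and $J_{xy}=-w_{yx}$ when $s_y=0$. The expression is
non-decreasing in $w_{xy}$ and non-increasing in $w_{yx}$ and in $p$. It is
strictly decreasing in $p$ if $w_{xy}+w_{yx}>0$.

Call a non-negative vector $s$ \textbf{balanced} if $s_1=1$ and
\begin{equation}\label{eq:balance}
\sum_{y\ne x}J_{xy}(s)=0\qquad\text{whenever }s_x>0.
\end{equation}
The left-hand side is continuous in $(w,s)$ wherever $s_x>0$. Therefore,
\emph{if $w^n\to w$, $s^n\to s$ and $s^n$ is balanced for $w^n$, then $s$ is
balanced for $w$}. Also, adding (\ref{eq:balance}) over a subset $S$ of the support
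of $s$ cancels the internal terms and leaves
\begin{equation}\label{eq:sum}
\sum_{x\in S,\ y\notin S}J_{xy}(s)=0.
\end{equation}

\begin{lemma}\label{le:unique}
There is at most one balanced vector.
\end{lemma}

\begin{proof}
Let $s$ and $s'$ be balanced and different. By symmetry we may assume that
$S=\{x\mid s_x>s'_x\}$ is non-empty. Put $R=\{y\notin S\mid s'_y>0\}$, which
contains option $1$. Both vectors vanish outside $S\cup R$. Apply (\ref{eq:sum}) to
$s$ and $S$, and to $s'$ and $R$. In both sums, the terms whose second index lies
outside $S\cup R$ are at most $0$. Hence
\[
\sum_{x\in S,\ y\in R}J_{xy}(s)\ \ge\ 0\ \ge\sum_{x\in S,\ y\in R}J_{xy}(s').
\]
But for $x\in S$ and $y\in R$ we have $s_xs'_y>s'_xs'_y\ge s'_xs_y$, so $p$ is
larger for $s$ than for $s'$. Thus $J_{xy}(s)\le J_{xy}(s')$, and the inequality is
strict for $y=1$ by Lemma~\ref{le:first}. This is a contradiction.
\end{proof}

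\begin{lemma}\label{le:exist}
There is a balanced vector $s$. It satisfies $s_1\ge\dots\ge s_N$, and
$s_k>s_{k+1}$ if and only if $g_k>0$ and $s_k>0$.
\end{lemma}

\begin{proof}
Let $(x,y)=(k,k+1)$; if $g_k=0$, allow also $(x,y)=(k+1,k)$. By
Lemma~\ref{le:shape}(b), $w_{xy}\ge w_{yx}$, $w_{xz}\ge w_{yz}$ and
$w_{zx}\le w_{zy}$ for $z\ne x,y$. If $s$ is balanced and $0<s_x\le s_y$, it follows
that $J_{xz}\ge J_{yz}$ for all such $z$. Subtracting the equations
(\ref{eq:balance}) for $x$ and $y$ then gives $2J_{xy}\le0$. That is,
\begin{equation}\label{eq:compare}
0<s_x\le s_y\ \Longrightarrow\ w_{xy}\,s_y\le w_{yx}\,s_x.
\end{equation}
The same argument applies to $w^\varepsilon=w+\varepsilon\mathbf 1$, for
$\varepsilon>0$.

On the positive vectors with $s_1=1$, consider
\[
L(s)=\sum_{a\ne b}w^\varepsilon_{ab}\,\log\frac{s_a}{s_a+s_b}.
\]
All terms are negative. The term $(a,1)$ tends to $-\infty$ as $s_a\to0$, and the
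term $(1,a)$ does so as $s_a\to\infty$. Hence $L$ has a maximizer $s^\varepsilon$.
Since $L$ is invariant under scaling, all $N$ partial derivatives vanish there.
Now $s_a\,\partial L/\partial s_a$ is the left-hand side of (\ref{eq:balance}) for
$w^\varepsilon$ and the option $a$. So $s^\varepsilon$ is balanced for
$w^\varepsilon$.

As $w^\varepsilon_{xy}\ge w^\varepsilon_{yx}>0$, (\ref{eq:compare}) excludes
$s^\varepsilon_x<s^\varepsilon_y$. Thus $s^\varepsilon_k\ge s^\varepsilon_{k+1}$, with
equality if $g_k=0$. In particular $s^\varepsilon\in[0,1]^A$. A limit point $s$ as
$\varepsilon\to0$ keeps these properties and is balanced for $w$. Finally, if
$s_k=s_{k+1}>0$, then (\ref{eq:compare}) gives $g_k=w_{k,k+1}-w_{k+1,k}\le0$.
\end{proof}

\section{The fraction-like rates}

We now identify the balanced vector with the outcome of step~6.

\begin{theorem}\label{th:phi}
Let $v\ne0$, and let $s$ be the balanced vector.

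\noindent\textup{(a)} The support of $s$ is the smallest unbeaten set.

\noindent\textup{(b)} A non-negative vector whose support $X$ is unbeaten satisfies
\textup{(\ref{eq:zermelo})} if and only if it is a multiple of $s$.

\noindent Hence step~6 has exactly one solution, namely $\varphi=f\,s/\sum_xs_x$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:first}, every unbeaten set contains option $1$.

Part (a). Let $X$ be the support of $s$. For $S=X$, (\ref{eq:sum}) reads
$\sum_{x\in X,\,y\notin X}w_{yx}=0$, so $X$ is unbeaten. If $X'$ is unbeaten, then so
is $S=X\cap X'$, and (\ref{eq:sum}) reads
\[
\sum_{x\in S,\ y\notin S}w_{xy}\,\frac{s_y}{s_x+s_y}=0.
\]
The terms with $x=1$ show that $s$ vanishes outside $S$. So $X\subseteq X'$.

Part (b). For such a vector, $J_{xy}=-w_{yx}=0$ whenever $x\in X$, $y\notin X$, so
(\ref{eq:zermelo}) is the same as (\ref{eq:balance}). Its first component is
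positive and can be scaled to $1$. Now apply Lemma~\ref{le:unique}.
\end{proof}

Steps 5 and 6 involve only $w$ and $f$. By Theorem~\ref{th:indep}, both ratings are
therefore well defined functions of $(v,f)$, and their definition does not depend
on the names of the options. This gives A and B. Condition F holds by
construction.

\begin{corollary}
Condition \textup{L} holds.
\end{corollary}

\begin{proof}
We may assume $v\ne0$. By Lemma~\ref{le:exist}, $s_x>s_y$ if and only if $s_x>0$ and
$g_k>0$ for some $k$ with $x\le k<y$. The latter requirement means $r_x<r_y$.
\end{proof}

\begin{proposition}
Condition \textup{H} holds.
\end{proposition}

\begin{proof}
We may assume $v\ne0$. Here $v_{xy}=f_x$, and every path from $x$ starts with a link
of this score, so $v^*=v$. Hence $f_1\ge\dots\ge f_N$ and $g_k=f_k-f_{k+1}$. The
matrix $t_{xy}=f_x+f_y$ is feasible, so $\tau=t$, $\gamma_k=[f_{k+1},f_k]$ and
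$w=v$. The vector $s_x=f_x/f_1$ makes every $J_{xy}$ vanish, so it is balanced.
Since $\sum_xf_x=f$, we get $\varphi_x=f_x$.
\end{proof}

\section{Continuity}

Since $v$ and $f$ are linear in the frequencies of the votes, condition C is
contained in the following statement.

\begin{theorem}
The matrix $w$ and the rates $r$ are continuous functions of $v\in\Omega$. The rates
$\varphi$ are continuous functions of $(v,f)$.
\end{theorem}

\begin{proof}
Let $(v^n,f^n)\to(v,f)$. It is enough to obtain convergence of the outputs along
a subsequence, since the argument can be started from any subsequence. So we may
assume that one order is admissible for all $v^n$. The indirect margins are
continuous in $v$. Hence this order is admissible for $v$, and $g^n_k\to g_k$. As
$\|\tau^n-t^n\|\le\|\mathbf 1-t^n\|$, we may also assume that $\tau^n$ converges.
Its limit $\bar\tau$ is feasible for $v$.

Fix $0<\lambda<1$. The interval $[\lambda g_k,\,\lambda g_k+1-\lambda]$ is a
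neighbourhood of $g_k$ in $[0,1]$, so it contains $g^n_k$ for large $n$. By
(\ref{eq:feasible}), the matrix $\lambda\tau+(1-\lambda)\mathbf 1$ is then feasible
for $v^n$, and therefore
\[
\|\tau^n-t^n\|\le\|\lambda\tau+(1-\lambda)\mathbf 1-t^n\|.
\]
Letting $n\to\infty$ and then $\lambda\to1$ gives $\|\bar\tau-t\|\le\|\tau-t\|$, so
$\bar\tau=\tau$. By (\ref{eq:w}) and (\ref{eq:r}), $w^n\to w$ and $r^n\to r$.

If $v=0$, then $0\le\varphi^n_x\le f^n\to0$. Otherwise $v^n\ne0$ for large $n$, and
the balanced vectors $s^n$ lie in $[0,1]^A$. Any limit point of them is balanced for
$w$, so it equals $s$ by Lemma~\ref{le:unique}. Thus $\varphi^n\to\varphi$.
\end{proof}

\section{Decomposition}

Throughout this section, \emph{either $v$ is complete or all votes are rankings}. We
write $Y=A\setminus X$ and $n=|X|$. If $v$ is complete, then $\tau=t=\mathbf 1$ and
all the $\gamma_k$ are centred at $1/2$. In that case $w$ is complete too, and
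(\ref{eq:r}) gives
\begin{equation}\label{eq:total}
\sum_xr_x=1+2+\dots+N.
\end{equation}

\begin{lemma}\label{le:split}
Let $X$ and $Y$ be non-empty.

\noindent\textup{(a)} $X$ is unanimous if and only if $w_{xy}=1$ on $X\times Y$.

\noindent\textup{(b)} In that case the restriction of $v$ to $X$ is complete, and its
projection is the restriction of $w$. If $v$ is complete, the same holds for $Y$.
\end{lemma}

\begin{proof}
Part (a). We show that both statements are equivalent to $g(X)=1$. If $X$ is
unanimous, every path from $Y$ to $X$ has score $0$, so $g(X)=1$. Conversely,
$g(X)=1$ gives $v_{yx}=0$ and $v^*_{xy}=1$ on $X\times Y$. In the complete case the
first equality yields $v_{xy}=1$. For rankings the second one does: it provides a
path from $x$ to $y$ whose links are strict preferences of every voter.

If $g(X)=1$, then $X=\{1,\dots,n\}$ and $g_n=\tau_n=1$. So $\gamma_n=[0,1]$ and $w=1$
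on $X\times Y$. Conversely, the latter implies $w_{xy}>w_{yx}=0$ on $X\times Y$. By
(\ref{eq:w}), $X=\{1,\dots,n\}$, and then $g(X)=w_{n,n+1}-w_{n+1,n}=1$.

Part (b). For rankings, unanimity forces every vote to list all of $X$. So the
restriction of $v$ to $X$ is complete under either hypothesis. A path that leaves $X$
and returns has score $0$, and similarly for $Y$. Restriction to $X$ or $Y$ thus
preserves the indirect margins and the admissibility of the order. It also
preserves the gaps, because the margins omitted from each minimum equal $1$.
Finally, $\tau_k\ge\tau_n=1$ for $k<n$, and every $\tau_k$ equals $1$ if $v$ is
complete. These are also the values for the restricted votes, which are complete.
So the intervals $\gamma_k$ are unchanged.
\end{proof}

\begin{theorem}
Let $X$ and $Y$ be non-empty. Then $X$ is unanimous if and only if
\begin{equation}\label{eq:top}
\sum_{x\in X}r_x=1+2+\dots+n,
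\end{equation}
and in that case $r_x=\tilde r_x$ on $X$. Moreover, condition \textup{E} holds.
\end{theorem}

\begin{proof}
Since $w\in\Omega$, formula (\ref{eq:r}) gives
\[
\sum_{x\in X}r_x\ \ge\ nN-\frac{n(n-1)}2-n(N-n)=\frac{n(n+1)}2,
\]
with equality exactly when $w$ is complete on $X$ and equals $1$ on $X\times Y$. By
Lemma~\ref{le:split}, this happens exactly when $X$ is unanimous. The same lemma and
(\ref{eq:r}) then give $r_x=\tilde r_x$ on $X$ and, if $v$ is complete,
$r_y=\tilde r_y+n$ on $Y$. Conversely, for complete $v$ either of these two
properties implies (\ref{eq:top}), by (\ref{eq:total}) applied to $X$, or to $Y$ and
$A$.
\end{proof}

In particular, $r_x=1$ if and only if every voter prefers $x$ to all other options.

\begin{theorem}
Assume that $v$ is complete, or that some proper subset of $A$ is unanimous. Then the
support $X_0$ of $\varphi$ is the smallest unanimous set, and $\varphi_x=\tilde\varphi_x$
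on $X_0$. In particular, condition \textup{G} holds.
\end{theorem}

\begin{proof}
The hypothesis gives $v\ne0$ and $f=1$. Let $X$ be a unanimous set, with $X=A$
allowed only if $v$ is complete. By Lemma~\ref{le:split}, $X$ is unbeaten and
$w_{xy}+w_{yx}=1$ for all $x\in X$, $y\ne x$. By Theorem~\ref{th:phi}(a),
$X_0\subseteq X$. For $x\in X_0$ and $y\notin X_0$ we have $w_{yx}=0$, hence
$w_{xy}=1$. So $X_0$ is unanimous, and it is the smallest such set.

By Lemma~\ref{le:split}(b), the restriction of $\varphi$ to $X_0$ is a positive
solution of (\ref{eq:zermelo}) for the restricted votes. These votes are complete,
so $\tilde\varphi$ has sum $1$, as does $\varphi$. By Theorem~\ref{th:phi}(b), the
two vectors coincide on $X_0$.
\end{proof}

\section{The majority principle}

\begin{theorem}
Condition \textup{I} holds.
\end{theorem}

\begin{proof}
Let $x\in X$ and $y\notin X$. Every path from $y$ to $x$ has a link that enters $X$,
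and the score of this link is less than $1/2$. So $v^*_{yx}<1/2<v^*_{xy}$. Thus $X$ is
a cut, and Theorem~\ref{th:rank} applies.
\end{proof}

\section{Clone consistency}

Let $C$ be as in condition J, let $\tilde A$ be the contracted set, and let
$x\mapsto\tilde x$ be the contraction map. The contracted scores satisfy
$\tilde v_{\tilde x\tilde y}=v_{xy}$ whenever $\tilde x\ne\tilde y$. Both parts of J are
contained in the following statement.

\begin{theorem}
If $\tilde x\ne\tilde y$, then $r_x<r_y$ if and only if
$\tilde r_{\tilde x}<\tilde r_{\tilde y}$.
\end{theorem}

\begin{proof}
At most one of $x,y$ lies in $C$. So we can identify $\tilde A$ with a subset of $A$
that contains $x$ and $y$, by keeping one suitable member of $C$. Every path in
$\tilde A$ is then a path in $A$. Conversely, a path from $x$ to $y$ in $A$ contracts
to a path in $\tilde A$ by dropping its links inside $C$, and this does not lower its
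score. Hence $\tilde m_{\tilde x\tilde y}=m_{xy}$, and this holds for every pair with
$\tilde x\ne\tilde y$.

It follows that a cut of $A$ containing $x$ but not $y$ intersects $\tilde A$ in a cut
with the same property. Likewise, the preimage of such a cut of $\tilde A$ is such a
cut of $A$. Now apply Theorem~\ref{th:rank}.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{About approval voting and monotonicity}

The two remaining results correspond to \cite[\S\S\,17,\,18]{cms}.

\begin{proposition}
Suppose that each vote ranks its approved options, tied, above all the others, also
tied. Let $\alpha_x$ be the fraction of votes that approve $x$. Then $r_x<r_y$ if and
only if $\alpha_x>\alpha_y$.
\end{proposition}

\begin{proof}
Here $v_{xy}=(1+\alpha_x-\alpha_y)/2$. If $\alpha_x>\alpha_y$, condition I applied to
$\{z\mid\alpha_z\ge\alpha_x\}$ gives $r_x<r_y$. If $\alpha_x=\alpha_y$, exchanging $x$
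and $y$ preserves $v$, so $r_x=r_y$.
\end{proof}

\begin{proposition}
Let $v'\in\Omega$ be obtained from $v$ by raising scores $v_{ay}$ and lowering scores
$v_{ya}$, for one fixed option $a$. Then $r_a<r_y$ implies $r'_a\le r'_y$. If $a$ is the
only winner for $v$, it is the only winner for $v'$.
\end{proposition}

\begin{proof}
A path without repetitions that starts at $a$ has no link into $a$, and one that ends
at $a$ has no link out of $a$. So $m'_{ay}\ge m_{ay}$. By K, $r_a<r_y$ implies
$m'_{ay}\ge m_{ay}>0$, which excludes $r'_y<r'_a$. If this holds for all $y\ne a$, then
$\{a\}$ is a cut for $v'$.
\end{proof}

\end{document}
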